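\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{One Integral Suffices: Independence of Online\\ Weighted-Conformal $p$-Values via Symmetrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted-conformal test martingales can monitor a deployed machine learning system while its data distribution shifts in anticipated ways. Their false-alarm guarantees rest on the main theorem of \citet{prinster2025}: under bag sufficiency, online conformal $p$-values with oracle weights are independent and uniform. However, the existing proof, like its predecessors for exchangeable data, must determine how earlier observations are distributed given later ones. In this paper, we prove the full theorem without that step. The joint distribution function of the $p$-values is a single integral, with one factor for each $p$-value. Each factor in turn can be replaced by its significance level, because the resulting error sums to zero over permutations of the coordinates. The proof uses one finite-sum identity, which we prove, and Fubini's theorem. Tied scores and repeated observations need no separate treatment.
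\end{abstract}

\section{Introduction}

A monitor for a deployed machine learning model inspects the same data stream again and again, so its false alarms must be controlled over the whole deployment. Conformal test martingales achieve this by betting against a sequence of $p$-values \citep{vovk2003testing}. If the $p$-values are independent and identically distributed (IID) uniform variables under the null, then the bettor's wealth is a nonnegative martingale. It therefore grows by a factor of $c$ with probability at most $1/c$ \citep{ville1939}.

For example, consider a hospital whose patient population changes in a known way, perhaps in response to the cases seen so far. Its data are not exchangeable, yet the change should not trigger an alarm. The weighted-conformal test martingales (WCTMs) of \citet{prinster2025} are designed for such settings. That paper's main result, its Theorem~3.3, says that correctly weighted conformal $p$-values remain IID uniform, provided each observation depends on the past only through the unordered collection, or \emph{bag}, of past values.

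The existing proof follows \citet{vovk2002} in reversing time. It conditions on the final bag, reveals the last observation, recomputes the conditional law of the ordering of the others, and applies a conditional induction hypothesis. Even the concise textbook proof for exchangeable data \citep[Theorem~8.2]{angelopoulos2024} goes through the law of a $p$-value given the current bag and all future observations. We show that none of these conditional laws is needed. This paper makes two contributions:
\begin{itemize}
\item Our main contribution is a direct proof of the theorem. The classical proof that \emph{one} permutation test is exact integrates an identity that holds on each set of rearrangements of the data \citep{hoeffding1952}. Such an identity survives multiplication by any symmetric function, and everything that happens after time $t$ is symmetric in the first $t$ observations. The one-test calculation therefore proves independence too.
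\item The calculation isolates the role of bag sufficiency. With weights that may look ahead, it gives IID uniform $p$-values for every joint density. Bag sufficiency makes those weights computable online.
\end{itemize}

\section{Background}

\textbf{Notation:} The observations $Z_1,Z_2,\ldots$ lie in a measurable space $\mathcal Z$. The tie-breaking variables $U_1,U_2,\ldots$ are IID uniform on $[0,1]$ and independent of the data. We write $f_t$ for the joint density of $Z_{1:t}$ with respect to $\mu^t$, where $\mu$ is any $\sigma$-finite measure, and set $f_0:=1$.\footnote{Appendix~\ref{app:general} covers laws that have no density with respect to a product measure.} Let $\Pi_t$ be the set of permutations of $[t]:=\{1,\ldots,t\}$. For $\sigma\in\Pi_t$ and $z\in\mathcal Z^T$ with $T\ge t$, let
\[
z_\sigma:=(z_{\sigma(1)},\ldots,z_{\sigma(t)},z_{t+1},\ldots,z_T).
\]
Functions of $z_{1:t}$ are also regarded as functions of $z$. We call $g$ \emph{$t$-symmetric} if $g(z_\sigma)=g(z)$ for all $z$ and all $\sigma\in\Pi_t$. Such a function is also $s$-symmetric for every $s\le t$.

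\subsection{Oracle Weights and Weighted-Conformal $p$-Values}

Fix a time $t$ and data $z$. For $i\in[t]$, let $v_i:=\widehat{\mathcal S}(z_i)$, where $\widehat{\mathcal S}$ is a measurable real-valued nonconformity score. The score function may also depend on $t$ and, symmetrically, on $z_{1:t}$, as in full conformal prediction. The \emph{oracle weights} \citep{tibshirani2019,prinster2024} are
\begin{equation}\label{eq:weights}
\tilde w_i^o:=\frac{\sum_{\sigma\in\Pi_t:\,\sigma(t)=i}f_t(z_\sigma)}{\sum_{\sigma\in\Pi_t}f_t(z_\sigma)},\qquad i\in[t].
\end{equation}
Where the denominator vanishes, an event of probability zero, we set $\tilde w_i^o:=1/t$. Denote the total weight above a value $v$ and the total weight at $v$ by
\[
a(v):=\sum_{i:\,v_i>v}\tilde w_i^o,\qquad m(v):=\sum_{i:\,v_i=v}\tilde w_i^o.
\]
The oracle \emph{weighted-conformal $p$-value} is $P_t^{\tilde w^o}:=p_t(Z,U_t)$, where $p_t(z,u):=a(v_t)+u\,m(v_t)$. For other weights $\tilde w$, the $p$-value $P_t^{\tilde w}$ is defined in the same way.

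Replacing $z$ by $z_\sigma$ turns the $i$-th score and weight into $v_{\sigma(i)}$ and $\tilde w^o_{\sigma(i)}$, as one sees by reindexing the sums in Eq.~\eqref{eq:weights}. The functions $a$ and $m$ are thus unchanged, and
\begin{equation}\label{eq:relabel}
p_t(z_\sigma,u)=a(v_{\sigma(t)})+u\,m(v_{\sigma(t)}),\qquad\sigma\in\Pi_t.
\end{equation}
In particular, $p_t(\cdot,u)$ is $(t-1)$-symmetric.

\subsection{Bag Sufficiency Is a Symmetry of the Chain Rule}

\begin{definition}[Bag Sufficiency; \citealp{prinster2025}]
The data are \emph{bag-sufficient} if each $Z_t$ is conditionally independent of $Z_{1:(t-1)}$ given the multiset $\{Z_1,\ldots,Z_{t-1}\}$.
\end{definition}

That is, the conditional density $k_t(z_t\mid z_{1:(t-1)})$ of $Z_t$ given the past can be taken to be $(t-1)$-symmetric. We use the assumption only through this symmetry and the chain rule,
\begin{equation}\label{eq:chain}
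f_T=f_t\,k_{t+1}\cdots k_T\qquad\text{almost everywhere, for }t\le T.
\end{equation}

\section{Theory: Independent $p$-Values by Symmetrization}

\subsection{A Finite-Sum Identity for a Single $p$-Value}

Given levels $\alpha_1,\alpha_2,\ldots\in[0,1]$, define the rejection probability at time $t$ on data $z$ by
\[
\phi_t(z):=\int_0^1\ind\{p_t(z,u)\le\alpha_t\}\dd u.
\]
Like $p_t$, this function is $(t-1)$-symmetric. The following weighted form of Hoeffding's identity is deterministic and assumes nothing about the density.

\begin{lemma}\label{lem:sum}
For every $t$ and every $z$,
\begin{equation}\label{eq:sum}
\sum_{\sigma\in\Pi_t}\big(\phi_t(z_\sigma)-\alpha_t\big)f_t(z_\sigma)=0.
\end{equation}
\end{lemma}

\subsection{From One $p$-Value to the Whole Sequence}

\textbf{Exact Validity and Independence} We can now state the theorem of \citet{prinster2025}.

\begin{theorem}[Online weighted-conformal $p$-values are IID uniform]\label{thm:main}
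Let $\mathcal H_0(\hat f)$ be any null hypothesis under which the data are bag-sufficient and the computed weights $\tilde w$ equal the oracle weights $\tilde w^o$ at each time. Then, for all $T\in\mathbb N$ and $\alpha_1,\ldots,\alpha_T\in[0,1]$,
\begin{equation}\label{eq:main}
\mathbb P_{\mathcal H_0(\hat f)}\big\{P_1^{\tilde w}\le\alpha_1,\ldots,P_T^{\tilde w}\le\alpha_T\big\}=\alpha_1\cdots\alpha_T.
\end{equation}
Equivalently, $P_1^{\tilde w},P_2^{\tilde w},\ldots$ are IID uniform on $[0,1]$ under $\mathcal H_0(\hat f)$.
\end{theorem}

\begin{remark}[Connection to Earlier Proofs]
Both ingredients have precedents. For symmetric $f_t$, Lemma~\ref{lem:sum} is the identity behind exact permutation tests \citep{lehmann1949,hoeffding1952}. The symmetry of later $p$-values in earlier data underlies the proof of \citet{vovk2002} and is explicit in \citet{angelopoulos2024}. Our contribution is to multiply the two inside one integral, which removes the conditional argument that previously connected them. Appendix~\ref{app:related} gives a detailed comparison.
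\end{remark}

\noindent\textbf{Proof Sketch:} The probability in Eq.~\eqref{eq:main} equals $\int\phi_1\cdots\phi_Tf_T$. We replace $\phi_1$ by $\alpha_1$, then $\phi_2$ by $\alpha_2$, and so on. Up to a constant, the error at step $t$ is the integral of
\[
\underbrace{(\phi_t-\alpha_t)f_t}_{\text{sums to zero over }\Pi_t}\ \cdot\ \underbrace{\phi_{t+1}k_{t+1}\cdots\phi_Tk_T}_{\text{unchanged by }\Pi_t}.
\]
Permuting coordinates does not change an integral, so the error is zero. Appendix~\ref{app:main} gives complete proofs of the lemma and the theorem.

\subsection{The Role of Bag Sufficiency: Computing the Weights Online}

Bag sufficiency cannot be dropped from Theorem~\ref{thm:main} \citep[Appendix~B.3]{prinster2025}. The same calculation shows what remains true without it (proof in Appendix~\ref{app:ahead}).

\begin{proposition}[Look-ahead weights]\label{prop:ahead}
Fix $T$ and any joint density $f_T$. At each time $t\le T$, define weights by Eq.~\eqref{eq:weights} with $f_T$ in place of $f_t$, still summing over $\Pi_t$. The resulting $T$ $p$-values are IID uniform on $[0,1]$.
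\end{proposition}

These weights generally depend on future observations, so a monitor cannot use them. Under bag sufficiency, the $t$-symmetric factor $k_{t+1}\cdots k_T$ cancels from the ratio, and they agree almost surely with the online oracle weights.

\section{Summary and Future Directions}

In this paper we derived the exact validity and the independence of online weighted-conformal $p$-values from a single symmetrization. The false-alarm and average-run-length guarantees for WCTMs use the data distribution only through Theorem~\ref{thm:main}, so they inherit the shorter proof. A natural next step concerns estimated weights, for which the sum in Eq.~\eqref{eq:sum} no longer vanishes. Bounding this residual for specific density-ratio estimators could quantify their effect on false alarms.

\appendix

\section{Related Works}\label{app:related}

We focus on earlier proofs of Theorem~\ref{thm:main} and its closest relatives, and on what our proof takes from each. None of the results discussed here is assumed in Appendix~\ref{app:proofs}.

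\medskip\noindent\textbf{Proofs by reversing time:} Independence of online conformal $p$-values under exchangeability is due to \citet{vovk2002} and \citet{vovk2003testing}. \citet{lardy2024} follow their approach for group invariance, and \citet{prinster2025} follow it for bag sufficiency. These proofs have two stages: conditional uniformity of one $p$-value, and then a backward argument for independence. Table~\ref{tab:compare} shows what becomes of each step in the proof of \citet{prinster2025}.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.53\textwidth}p{0.42\textwidth}@{}}
\toprule
\textbf{\citet{prinster2025}} & \textbf{This paper}\\
\midrule
Law of the test score given the bag, followed by a split into strange, ordinary and borderline indices & One finite sum (Lemma~\ref{lem:sum})\\[3pt]
Stronger induction hypothesis, conditional on the bag & Recursion $I_t=\alpha_tI_{t+1}$ between numbers\\[3pt]
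Total probability over the last observation & Not needed\\[3pt]
Conditional independence of the last tie-breaker & All tie-breakers integrated out at the start\\[3pt]
Law of the earlier ordering given the last observation, identified with its law given the smaller bag & Not needed\\
\bottomrule
\end{tabular}
\caption{The steps of the existing proof of Theorem~\ref{thm:main} and their counterparts here.}
\label{tab:compare}
\end{table}

\medskip\noindent\textbf{Conditioning on the future:} The simplest earlier argument we know of, and the closest to ours, is the proof of Theorem~8.2 in \citet{angelopoulos2024}, which treats exchangeable data with distinct scores. It first shows that $Z_{1:t}$ remains exchangeable given its empirical distribution and $Z_{t+1},\ldots,Z_T$. It then derives the conditional law of the $t$-th $p$-value, checks that the conditioning variables determine all later $p$-values, and concludes independence. We share its observation that later $p$-values are symmetric in the earlier data.

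Extending that proof to Theorem~\ref{thm:main} would require a treatment of ties and a further lemma, stating that the oracle weights still give the law of $Z_t$ once the whole future is added to the conditioning. In our proof the future is a common factor in a finite sum. No conditional law is derived, and the only ones that appear are the densities $k_t$ in the hypothesis.

\medskip\noindent\textbf{Online compression models:} \citet{vovk2003ocm} proves that conformal $p$-values are IID uniform in any online compression model; see also \citet{vovk2022}. That framework allows summaries other than the bag and is in this respect more general than ours. Deducing Theorem~\ref{thm:main} from it requires converting the forward condition of bag sufficiency into agreement with the model's backward kernels. The time-reversal argument is then still present inside the cited theorem.

\medskip\noindent\textbf{Permutation tests and single $p$-values:} Integrating a sum over permutations to obtain the exact level of one test goes back to \citet{lehmann1949} and \citet{hoeffding1952}. \citet{barber2025} review the connection between conformal $p$-values and permutation tests. The adjacent intervals in our proof of Lemma~\ref{lem:sum} are the finite case of the randomized probability integral transform \citep[see][]{ruschendorf2009}. They also appear, conditionally on the bag, in \citet{vovk2002}, \citet{prinster2025} and \citet{lim2026}. Proposition~\ref{prop:ahead} can be read as a randomized, time-reversed relative of the transform of \citet{rosenblatt1952}, and we include it only to explain the role of the hypothesis.

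\section{Proof of Theorems}\label{app:proofs}

\subsection{Proof for Theorem~\ref{thm:main} (Online Weighted-Conformal $p$-Values Are IID Uniform)}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Let $N:=\sum_{\sigma\in\Pi_t}f_t(z_\sigma)$. If $N=0$, every term of Eq.~\eqref{eq:sum} vanishes. Otherwise, group the permutations by the value $v=v_{\sigma(t)}$. By Eq.~\eqref{eq:weights}, the terms $f_t(z_\sigma)$ in the group of $v$ add up to $N\,m(v)$. Hence, by Eq.~\eqref{eq:relabel},
\begin{align*}
\frac1N\sum_{\sigma\in\Pi_t}\phi_t(z_\sigma)f_t(z_\sigma)
&=\sum_v m(v)\int_0^1\ind\{a(v)+u\,m(v)\le\alpha_t\}\dd u\\
&=\sum_v\int_{a(v)}^{a(v)+m(v)}\ind\{p\le\alpha_t\}\dd p=\alpha_t.
\end{align*}
The last equality holds because, as $v$ runs through the distinct scores in decreasing order, the intervals $[a(v),a(v)+m(v)]$ lie end to end from $0$ to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
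Under $\mathcal H_0(\hat f)$ we have $P_t^{\tilde w}=p_t(Z,U_t)$ almost surely. Let
\[
I_t:=\int\phi_t\cdots\phi_T\,f_T\dd\mu^T,\qquad I_{T+1}:=\int f_T\dd\mu^T=1.
\]
Integrating out the independent variables $U_1,\ldots,U_T$ shows that the left side of Eq.~\eqref{eq:main} is $I_1$. It therefore suffices to prove $I_t=\alpha_tI_{t+1}$ for each $t\in[T]$. By Eq.~\eqref{eq:chain},
\[
I_t-\alpha_tI_{t+1}=\int H\dd\mu^T,\qquad\text{where}\quad H:=(\phi_t-\alpha_t)f_t\cdot\prod_{s=t+1}^T\phi_sk_s.
\]
Here $H$ is integrable, since $|H|\le f_T$ almost everywhere. For $s>t$, both $\phi_s$ and $k_s$ are $(s-1)$-symmetric, and hence $t$-symmetric. Multiplying Eq.~\eqref{eq:sum} by their product gives $\sum_{\sigma\in\Pi_t}H(z_\sigma)=0$ for every $z$. Since permuting coordinates preserves $\mu^T$,
\[
\int H\dd\mu^T=\frac1{t!}\int\sum_{\sigma\in\Pi_t}H(z_\sigma)\dd\mu^T(z)=0.\qedhere
\]
\end{proof}

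\subsection{Proof for Proposition~\ref{prop:ahead} (Look-Ahead Weights)}\label{app:ahead}

Define $p_t$ and $\phi_t$ from the look-ahead weights. Eq.~\eqref{eq:relabel} and Lemma~\ref{lem:sum} use only that $f_t$ is a nonnegative function, so both hold with $f_T$ in its place. In particular, each $\phi_s$ is still $(s-1)$-symmetric. Thus $H:=(\phi_t-\alpha_t)f_T\cdot\phi_{t+1}\cdots\phi_T$ sums to zero over $\Pi_t$. As above, $I_t-\alpha_tI_{t+1}=\int H\dd\mu^T=0$, and so $I_1=\alpha_1\cdots\alpha_T$.\qed

\subsection{Extension to Laws Without a Product Density}\label{app:general}

The product measure is only a convenience. Let the data have any bag-sufficient law, with $\mathcal Z$ a standard Borel space. In Eq.~\eqref{eq:weights}, take $f_t$ to be the Radon--Nikodym derivative of the law of $Z_{1:t}$ with respect to a permutation-invariant $\sigma$-finite measure $\lambda_t$. Such a measure always exists: add up the $t!$ permuted copies of the law. Lemma~\ref{lem:sum} is unchanged.

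Bag sufficiency now provides $(s-1)$-symmetric kernels $K_s(\mathrm dz_s\mid z_{1:(s-1)})$ for $Z_s$ given the past. The function
\[
g(z_{1:t}):=\int\!\cdots\!\int\phi_{t+1}\cdots\phi_T\;K_T(\mathrm dz_T\mid z_{1:(T-1)})\cdots K_{t+1}(\mathrm dz_{t+1}\mid z_{1:t}),
\]
read as $1$ when $t=T$, is therefore bounded and $t$-symmetric. With $I_t:=\mathbb E[\phi_t(Z)\cdots\phi_T(Z)]$, we obtain
\[
I_t-\alpha_tI_{t+1}=\int(\phi_t-\alpha_t)f_t\,g\dd\lambda_t=0,
\]
again because the integrand sums to zero over $\Pi_t$. This proves Eq.~\eqref{eq:main}.\qed

\begin{remark}[The two descriptions of the oracle weights]
\citet{prinster2025} describe the oracle weights both by Eq.~\eqref{eq:weights} and as the law of $Z_t$ given the bag of $Z_{1:t}$. We used only the first description, and the second follows from it. For a measurable set $A$, the function $W_A(z):=\sum_i\tilde w_i^o\ind\{z_i\in A\}$ is $t$-symmetric, and $(\ind\{z_t\in A\}-W_A)f_t$ sums to zero over $\Pi_t$ by Eq.~\eqref{eq:weights}. Its integral against any bounded symmetric function is therefore zero. Hence $W_A(Z)$ is the conditional probability of $\{Z_t\in A\}$ given the bag.
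\end{remark}

\end{document}
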